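# Minimax Inequalities for Mixed Concave–Convex Functions under Connectedness along a Chain, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem of Chang, Wu and Wang (*J. Math. Anal. Appl.* **186** (1994), 402–413) requires an intersection of level sets to be connected for every finite subset of an interval space. For a class of interval spaces that includes the compact and the strong ones, we show that it suffices to test the finite sets lying in a single member of a finite closed chain covering the space. Among finite simplicial complexes, exactly the clique complexes of interval graphs permit such a localization. If the second space is compact, it also suffices to test the fibers of a continuous quasi-convex or quasi-concave function. As applications, we show that a variational inequality stated in that paper is false, prove it when the perturbation is quasi-concave or is continuous and quasi-convex, and obtain a coincidence theorem.

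## 1. INTRODUCTION AND PRELIMINARIES

Connectedness has served as a substitute for convexity in minimax theory since the work of Wu [14] and Stachó [13]. In the mixed theorem of Chang, Wu and Wang [1], the function $f(\cdot,y)$ is quasi-convex on an interval space $X$, and concavity in $y$ is replaced by connectedness of

$$\bigcap_{x\in A}\{y: f(x,y)>z\}$$

for every finite $A\subset X$. The convexity and continuity assumptions of such theorems have been weakened in many directions (see [5, 7, 8, 12]). To our knowledge, these results still involve arbitrary finite sets $A$. Single points are known to suffice when $X$ is a real interval (Ricceri [10]).

Corollary 3.2 of [1] suggests a different question. Its proof subtracts a function $h(x)$ from a function with the above property, but afterwards the property is guaranteed only for sets $A$ on which $h$ is constant. *Is it enough to test the finite sets on which a given function is constant, or nearly constant?*

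We answer this question for the interval spaces of Definition 1.2. For every bounded continuous real function $h$, "nearly constant" is enough (Corollary 2.2), and we determine which finite simplicial complexes can replace the line (Theorem 2.3). "Constant" is enough if $h$ is continuous and quasi-convex or quasi-concave and the second space is compact (Theorem 2.4), but not in general. In Section 3 we repair Corollary 3.2 of [1] under an additional hypothesis and disprove it as stated. Section 4 treats coincidence points.

All spaces are Hausdorff, $X$ and $Y$ are nonempty, and the empty set counts as connected. A continuum is a nonempty compact connected set. We write $\mathscr F(W)$ for the family of nonempty finite subsets of $W$. As in [1], $Z$ is a complete dense totally ordered set, and a $Z$-valued function $g$ is upper (lower) semi-continuous if all sets $\{g\ge z\}$ (respectively $\{g\le z\}$) are closed.

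**DEFINITION 1.1** [13, 2]. An *interval space* is a topological space $X$ with connected sets $[a,b]=[b,a]\supset\{a,b\}$ for $a,b\in X$. It is *strong* if these sets are path-connected. A subset is *W-convex* if it contains $[a,b]$ whenever it contains $a$ and $b$; such a set is connected. A function $g$ is *quasi-convex* (*quasi-concave*) if all sets $\{g\le z\}$ (respectively $\{g\ge z\}$) are W-convex.

**DEFINITION 1.2.** An interval space is a *C-interval space* if the closure of each $[a,b]$ contains a continuum $J(a,b)$ containing $a$ and $b$.

Compact interval spaces, strong interval spaces and convex subsets of topological vector spaces are C-interval spaces.

**DEFINITION 1.3.** Closed sets $W_1,\dots,W_n$ form a *closed chain* if $W_i\cap W_k\subset W_j$ whenever $i<j<k$. Writing $X_k^-=W_1\cup\dots\cup W_k$ and $X_k^+=W_{k+1}\cup\dots\cup W_n$, we then have

$$X_k^-\cap X_k^+=W_k\cap W_{k+1}\qquad(k<n).\tag{1.1}$$

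For $f:X\times Y\to Z$ and $A\in\mathscr F(X)$, put

$$T(A,z)=\{y:\min_{a\in A}f(a,y)>z\},\quad F(A,z)=\{y:\min_{a\in A}f(a,y)\ge z\},\quad v(A)=\sup_{y\in Y}\min_{a\in A}f(a,y).$$

In this notation a point or a tuple stands for the set of its entries.

**DEFINITION 1.4.** The function $f$ is *finitely connected on* $W\subset X$ if $T(A,z)$ is connected for all $A\in\mathscr F(W)$ and $z\in Z$.

For real functions we take $Z=[-\infty,+\infty]$. Only real $z$ need then be checked, since an increasing union of connected sets is connected.

In the next two propositions, $X$ is a C-interval space, each $f(x,\cdot)$ is upper semi-continuous, and each $f(\cdot,y)$ is lower semi-continuous and quasi-convex. The sublevel sets of $f(\cdot,y)$ are closed and W-convex, so

$$f(x,y)\le\max\{f(a,y),f(b,y)\}\qquad\text{for }x\in J(a,b).\tag{1.2}$$

The first proposition is the standard separation argument of the subject (cf. [1, 8, 13]).

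**PROPOSITION 1.1.** *Let $B,P,Q\in\mathscr F(X)$ and $v(B\cup P\cup Q)<z$. Suppose that $B$ meets $J(p,q)$ for all $p\in P$, $q\in Q$, and that $T(B,z)$ is connected. Then one of the sets $T(B\cup P,z)$, $T(B\cup Q,z)$ is empty and the other equals $T(B,z)$.*

*Proof.* By (1.2), $T(B,z)\subset T(P,z)\cup T(Q,z)$. The closed sets $F(P,z)$ and $F(Q,z)$ have no common point in $T(B,z)$. Hence their intersections with $T(B,z)$ are $T(B\cup P,z)$ and $T(B\cup Q,z)$. These are disjoint relatively closed sets covering a connected set. ∎

**PROPOSITION 1.2.** *Let $a=(a_1,\dots,a_m)\in X^m$, $o\in X$ and $v(a\cup o)<z$. Let $D\subset\prod_jJ(a_j,o)$ be such that $T(s,z)$ is nonempty and connected for all $s\in D$. Then*

$$G(s)=\begin{cases}1,&\text{if }T(s,z)\cap T(o,z)=\varnothing,\\0,&\text{if }T(s,z)\subset T(o,z)\end{cases}$$

*defines a continuous function on $D$. Moreover, $G(s)=0$ if some $s_j=o$, and $G(a)=1$ if $a\in D$.*

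*Proof.* Apply Proposition 1.1 with $B=s$, $P=a$, $Q=\{o\}$. Exactly one of the sets $T(s\cup a,z)$ and $T(s\cup o,z)$ is nonempty, and $G(s)$ is $1$ or $0$ accordingly. By lower semi-continuity, a point of either set remains in it when $s$ is moved slightly. Thus $G$ is locally constant. The last assertions are immediate. ∎

The following is a form of the mountain climbing theorem [6, 11]. The use of parity for such results is well known (see [4]).

**PROPOSITION 1.3.** *Let $W_1,\dots,W_n$ be a closed chain, and let $J_1,\dots,J_m\subset W_1\cup\dots\cup W_n$, $m\ge1$, be continua with a common point $o$. Let $G$ be a continuous $\{0,1\}$-valued function on*

$$\bigcup_{k=1}^n\prod_{j=1}^m(J_j\cap W_k)$$

*that vanishes whenever some coordinate equals $o$. Then $G(a)=0$ for all $a\in\prod_j(J_j\cap W_n)$.*

*Proof.* Call two points of $J_j\cap W_k$ equivalent if exchanging them in the $j$th coordinate never changes $G$ on $\prod_l(J_l\cap W_k)$. By continuity of $G$ and compactness of the factors, the classes are relatively open. Hence they are compact and finite in number. We call them the *cells of rank $k$* of $J_j$, regarding cells of different ranks as distinct. The function $G$ is constant on each product of cells of equal rank.

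Call two cells of $J_j$ adjacent if they intersect and their ranks differ by one. By the chain condition, two cells with a common point are joined by a walk through cells containing that point. Since the cells form a finite closed cover of the connected set $J_j$, any two of them are joined by a walk.

Choose a walk $\omega_j$ from the cell of rank $n$ containing $a_j$ to a cell containing $o$, and let $p_j$ be the least rank it visits. We may assume that $p=p_1$ is the largest of the $p_j$. For $j\ge2$, stop $\omega_j$ when it first reaches rank $p$.

We use formal sums of cells modulo $2$ and extend $G$ multilinearly. For $j\ge2$, let $b_j^n$ be the initial cell of $\omega_j$. For $p\le k<n$, let $b_j^k$ be the sum of the lower ends of all steps of $\omega_j$ between ranks $k$ and $k+1$. The sum of the upper ends of these steps is $b_j^{k+1}$, because the ends of all steps of the walk add up to its initial cell plus its terminal cell.

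For a cell $u$ of $J_1$ of rank $k\ge p$, put

$$N(u)=G(u,b_2^k,\dots,b_m^k)\pmod 2.$$

Let $u,u'$ be adjacent cells of ranks $k\ge p$ and $k+1$. Choose, for each $j\ge2$, a step of $\omega_j$ between these ranks. Adjacent cells intersect, so $G$ has the same value at $u$ together with the lower ends as at $u'$ together with the upper ends. Summing over all choices gives $N(u)=N(u')$.

Thus $N$ is constant along $\omega_1$. Its initial value is $G(a)$. Its terminal value is $0$, since the terminal cell contains $o$. ∎

## 2. MINIMAX INEQUALITIES

**THEOREM 2.1.** *Let $X$ be a C-interval space covered by a closed chain $W_1,\dots,W_n$, and let $Y$ be a topological space. Assume that $f:X\times Y\to Z$ has the following properties:*

(i) *each $f(x,\cdot)$ is upper semi-continuous;*

(ii) *each $f(\cdot,y)$ is lower semi-continuous and quasi-convex;*

(iii) *$f$ is finitely connected on each $W_k$;*

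(iv) *for some $x_0\in X$, some $z_0<\inf_x\sup_yf(x,y)$ and some compact $L\subset Y$, we have $f(x_0,\cdot)<z_0$ outside $L$.*

*Then*

$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y).\tag{2.1}$$

*Proof.* Let $z^*$ be the right side of (2.1), and call $A\in\mathscr F(X)$ *blocking* if $v(A)<z^*$. No singleton is blocking.

If there is no blocking set, the closed sets $F(x,z)$, $x\in X$, $z<z^*$, have the finite intersection property. By (iv) one of them is compact, so they have a common point, and (2.1) follows from the density of $Z$. We therefore assume that a blocking set exists and derive a contradiction.

*Step 1. Some $W_k$ contains a blocking set.* Choose a blocking set $A\subset W_k\cup\dots\cup W_l$ with $l-k$ minimal, and suppose that $k<l$. Put

$$S=W_k\cap W_{k+1},\qquad P=A\setminus X_k^+,\qquad Q=A\setminus X_k^-.$$

By (1.1) and minimality, $P$ and $Q$ are nonempty. Each $J(p,q)$ with $p\in P$, $q\in Q$ is connected, so it meets $S$. Choose $B\in\mathscr F(S)$ containing $A\cap S$ and meeting all these continua.

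Take $v(A)<z<z^*$. By Proposition 1.1, $B\cup P$ or $B\cup Q$ is blocking. The first lies in $W_k$ and the second in $W_{k+1}\cup\dots\cup W_l$. Either case contradicts minimality.

*Step 2. An extremal blocking set.* Let $m+1\ge2$ be the least size of a blocking set contained in a member of the chain. Put $W_{n+1}=\varnothing$. Among the pairs $(B,i)$ with $B\subset W_i$ blocking and $|B|=m+1$, choose one with $i$ maximal and, subject to this, with $|B\cap W_{i+1}|$ maximal. There is a point $o\in B\setminus W_{i+1}$. Write $B=\{a_1,\dots,a_m,o\}$ and fix $v(B)<z<z^*$.

By (iii) and the minimality of $m$, the set $T(s,z)$ is connected and nonempty for all $s$ in

$$D=\bigcup_{k\le i}\ \prod_{j=1}^m\bigl(J(a_j,o)\cap W_k\bigr).$$

Let $G$ be the function of Proposition 1.2. Then $G(a_1,\dots,a_m)=1$.

Let $J_j$ be the component of $o$ in $J(a_j,o)\cap X_i^-$. If $J(a_j,o)\subset X_i^-$, put $b_j=a_j$. Otherwise we use the fact that every component of a nonempty proper closed subset of a continuum meets the boundary of that subset [3, Lemma 6.1.25]. By (1.1), it gives a point $b_j\in J_j\cap W_i\cap W_{i+1}$.

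*Step 3. We have $G(b_1,\dots,b_m)=1$.* Put $s^j=(b_1,\dots,b_j,a_{j+1},\dots,a_m)\in D$ for $0\le j\le m$. If the assertion fails, then $G(s^{j-1})=1$ and $G(s^j)=0$ for some $j$. In particular $b_j\ne a_j$, so $b_j\in W_{i+1}$.

By the definition of $G$, the sets $T(s^{j-1},z)$ and $T(s^j,z)$ are disjoint. Hence

$$B'=\{b_1,\dots,b_j,a_j,\dots,a_m\}\subset W_i$$

is blocking. By the minimality of $m$, the $m+1$ listed points are distinct. Now $B'$ arises from $B$ by replacing $a_l$ with $b_l$ for $l<j$, and $o$ with $b_j$. Each $b_l$ equals $a_l$ or belongs to $W_{i+1}$, while $o\notin W_{i+1}$ and $b_j\in W_{i+1}$. Therefore $|B'\cap W_{i+1}|>|B\cap W_{i+1}|$, contrary to the choice of $B$.

Finally, Proposition 1.3, applied to $W_1,\dots,W_i$ and $J_1,\dots,J_m$, gives $G(b_1,\dots,b_m)=0$. This contradicts Step 3. ∎

*Remark.* The case $n=1$ is Theorem 2.1 of [1] for C-interval spaces. The restriction to C-interval spaces is not made in [1], and we do not know whether it can be removed for general $n$.

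Condition (iii) is strictly weaker than finite connectedness on $X$. For example, let $X=[-1,1]$, let $Y$ be the unit circle, and put $f(x,y)=xy_1$. Then $f$ is finitely connected on $[-1,0]$ and on $[0,1]$, but $T(\{-1,1\},-\frac12)$ is disconnected.

**COROLLARY 2.2.** *Let $X$ be a C-interval space, $h:X\to\mathbb R$ a bounded continuous function, and $\delta>0$. Let $f$ satisfy* (i), (ii) *and* (iv) *of Theorem 2.1. If $T(A,z)$ is connected for all $z\in Z$ and all $A\in\mathscr F(X)$ with $\max_Ah-\min_Ah\le\delta$, then* (2.1) *holds.*

*Proof.* Finitely many consecutive sets $h^{-1}([k\delta,(k+1)\delta])$ form a closed chain covering $X$. ∎

We next determine which patterns of overlap can replace a chain. For a face $\sigma$ of a simplicial complex $K$, let $|\sigma|\subset|K|$ be the closed simplex.

**THEOREM 2.3.** *For a finite simplicial complex $K$, the following are equivalent:*

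(a) *$K$ is the clique complex of an interval graph. That is, there are compact real intervals $I_p$, indexed by the vertices, such that the faces are exactly the sets of vertices whose intervals have a common point.*

(b) *Equality* (2.1) *holds whenever $X$ is a C-interval space, $h:X\to|K|$ is continuous, and $f$ satisfies* (i), (ii), (iv) *of Theorem 2.1 and is finitely connected on $h^{-1}(|\sigma|)$ for each face $\sigma$.*

*Proof.* Assume (a). Let $t_1<\dots<t_n$ be the left endpoints of the intervals, and put $\sigma_k=\{p:t_k\in I_p\}$. Every face lies in some $\sigma_k$, and $\sigma_i\cap\sigma_k\subset\sigma_j$ for $i<j<k$. Thus the sets $h^{-1}(|\sigma_k|)$ form a closed chain covering $X$, and Theorem 2.1 gives (b).

For the converse we use the following construction. Let $Y$ be a finite connected simple graph with at least two vertices, regarded as a polyhedron. Its cells are its vertices and closed edges, and $c(y)$ denotes the smallest cell containing $y$. Let $\pi:X\to Y$ be a continuous surjection from a continuum such that the preimage of every cell is connected. Let $[x,x']$ be the preimage of the smallest cell containing $\pi(x)$ and $\pi(x')$, or $X$ if there is no such cell. With $Z=[0,1]$, define

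$$f(x,y)=0\ \text{ if }\pi(x)\in c(y),\qquad f(x,y)=1\ \text{ otherwise}.$$

The sets $\pi^{-1}(c(y))$ are closed and W-convex. For $z<1$, the set $T(A,z)$ is the closed subgraph formed by the cells disjoint from $\pi(A)$. Hence (i) and (ii) hold. The two sides of (2.1) are $0$ and $1$, and (iv) holds with $L=Y$.

Suppose now that (a) fails. By the theorem of Lekkerkerker and Boland [9], a finite graph is an interval graph if and only if it has no induced cycle of length at least four and no asteroidal triple. An asteroidal triple consists of three vertices, any two of which are joined by a path avoiding the third and its neighbors. So one of the following cases occurs in the $1$-skeleton of $K$. In each we check that $T(A,z)$ is connected for $z<1$ and $A\in\mathscr F(h^{-1}(|\sigma|))$.

*Case 1. Some clique $\tau$ is not a face.* Let $X=Y\subset|K|$ be the complete graph on $\tau$, with $\pi$ the identity and $h$ the inclusion. Choose $p\in\tau\setminus\sigma$. Then $T(A,z)$ contains $p$, and it contains the edge $pq$ whenever it contains another vertex $q$. So it is connected.

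*Case 2. There is an induced cycle of length at least four.* Let $X=Y$ be this cycle, with $\pi$ and $h$ as before. Then $A$ lies in one closed edge, so $T(A,z)$ is a path.

*Case 3. There is an asteroidal triple $p_1,p_2,p_3$.* Let $P_k$ be a path joining the other two vertices and avoiding $p_k$ and its neighbors. Let $Y$ be the boundary of a triangle with vertices $y_1,y_2,y_3$. Let $X$ be a circle made of consecutive closed arcs $E_1,V_3,E_2,V_1,E_3,V_2$. The map $\pi$ collapses $V_k$ to $y_k$ and sends $E_k$ homeomorphically onto the edge opposite $y_k$. The map $h$ equals $p_k$ on $E_k$ and traverses $P_k$ on $V_k$.

If $A$ meets $E_k$, then $p_k\in\sigma$, so $|\sigma|$ misses $P_k$. Hence $\pi(A)$ lies in the edge opposite $y_k$, and $T(A,z)$ is a path or a point. If $A$ meets no $E_k$, then $\pi(A)$ consists of vertices, and $T(A,z)$ is the complete graph on the remaining vertices.

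In all three cases (b) fails. ∎

*Remark.* Thus a chain cannot be replaced by a cycle, or even by a tree: the tree with three legs of length two has an asteroidal triple.

For suitable $h$, one may take $\delta=0$ in Corollary 2.2.

**THEOREM 2.4.** *Let $X$ be a C-interval space and $Y$ a compact space. Let $h:X\to\mathbb R$ be continuous and either quasi-convex or quasi-concave. If $f$ satisfies* (i) *and* (ii) *of Theorem 2.1 and is finitely connected on each fiber $h^{-1}(t)$, then* (2.1) *holds.*

*Proof.* Replacing $h$ by $-h$ if necessary, we assume that $h$ is quasi-convex. As before, it suffices to derive a contradiction from the existence of a blocking set $A$.

We first find a blocking set in a fiber. Choose $v(A)<z<z'<z^*$ and put $J=\bigcup_{a,b\in A}J(a,b)$. For $y\in Y$, the compact set $C_y=\{x\in J:f(x,y)\le z\}$ meets $A$. Let $I_y$ be the smallest real interval containing $h(C_y)$.

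Suppose that $\max I_y<t<\min I_{y'}$ for some $y,y',t$. We may assume that $t\notin h(A)$. The sets $P=A\cap\{h<t\}$ and $Q=A\cap\{h>t\}$ are nonempty. Choose a finite $B\subset J\cap h^{-1}(t)$ meeting every $J(p,q)$ with $p\in P$, $q\in Q$. Then $y\in T(B\cup Q,z)$ and $y'\in T(B\cup P,z)$, contrary to Proposition 1.1.

Hence the compact intervals $I_y$ meet pairwise and have a common point $t$. For every $y$, the connected set $\{x\in X:f(x,y)\le z\}$ therefore meets $h^{-1}(t)$. So the open sets $\{y:f(x,y)<z'\}$, $x\in h^{-1}(t)$, cover $Y$. A finite subcover gives a blocking set in $h^{-1}(t)$.

Now let $\{a_1,\dots,a_m,o\}$, $m\ge1$, have the least size among blocking sets contained in a fiber. Let $t$ denote the value of $h$ on this set, and choose a new $z$ with $v(a\cup o)<z<z^*$. By quasi-convexity and continuity, $h\le t$ on $J_j=J(a_j,o)$. Put

$$\Pi=\prod_jJ_j,\qquad D=\{s\in\Pi:h(s_1)=\dots=h(s_m)\}.$$

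By minimality, Proposition 1.2 applies to $D$ and gives a function $G$. The compact sets

$$G^{-1}(1)\qquad\text{and}\qquad G^{-1}(0)\cup\{s\in\Pi:s_j=o\text{ for some }j\}$$

are disjoint, so they have disjoint open neighborhoods $U_1$ and $U_0$ in $\Pi$. By compactness, there is $\delta>0$ such that $U_0\cup U_1$ contains every $s\in\Pi$ with $\max_{j,l}|h(s_j)-h(s_l)|\le\delta$.

For large $n$, the closed chain

$$W_k=h^{-1}\bigl([t-(n-k+1)\delta,\ t-(n-k)\delta]\bigr),\qquad 1\le k\le n,$$

covers all the $J_j$. The indicator function of $U_1$ satisfies the hypotheses of Proposition 1.3 for this chain. However, it equals $1$ at $a\in\prod_j(J_j\cap W_n)$, a contradiction. ∎

*Remark.* For constant $h$, the connectedness hypothesis is that of [1]. For a real interval $X$ and $h(x)=x$, it concerns single level sets, as in Ricceri [10]. If $X$ is a convex subset of a normed space, it suffices to test finite subsets of the spheres about one point, or of the translates of one closed hyperplane.

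## 3. APPLICATIONS TO VARIATIONAL INEQUALITIES

Corollary 3.2 of [1] is the following statement without condition (iv).

**THEOREM 3.1.** *Let $X$ be a compact interval space, let $h:X\to\mathbb R$ be upper semi-continuous, and let $\varphi:X\times X\to\mathbb R$ be nonpositive on the diagonal. Assume that*

(i) *each $\varphi(x,\cdot)$ is upper and each $\varphi(\cdot,y)$ is lower semi-continuous;*

(ii) *$\bigcap_{x\in A}\{y:\varphi(x,y)+h(y)>r\}$ is connected for all $A\in\mathscr F(X)$ and $r\in\mathbb R$;*

(iii) *each function $\varphi(\cdot,y)-h$ is quasi-convex;*

(iv) *$h$ is quasi-concave, or $h$ is continuous and quasi-convex.*

*Then some $x^*\in X$ satisfies*

$$\varphi(x^*,y)\le h(x^*)-h(y)\qquad\text{for all }y\in X.$$

*Proof.* Put $g(x,y)=\varphi(x,y)+h(y)$ and $\psi(x,y)=g(x,y)-h(x)$. Then $\psi$ satisfies (i) and (ii) of Theorem 2.1, and $\sup_y\inf_x\psi\le0$. The lower semi-continuous function $\sup_y\psi(\cdot,y)$ attains its infimum. So it suffices to prove (2.1) for $\psi$.

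By (ii), $\psi$ is finitely connected on each fiber of $h$. If $h$ is continuous and quasi-convex, Theorem 2.4 applies directly.

Let $h$ be quasi-concave. Put

$$\widetilde X=\{(x,r)\in X\times\mathbb R:r\le h(x)\},\qquad f((x,r),y)=g(x,y)-r.$$

For $\alpha=(a,r)$ and $\beta=(b,r')$ in $\widetilde X$, let $[\alpha,\beta]$ consist of all $(x,\rho)\in\widetilde X$ such that

$$x\in\overline{[a,b]},\qquad\rho\ge\min\{r,r'\},\qquad f((x,\rho),\cdot)\le\max\{f(\alpha,\cdot),f(\beta,\cdot)\}.$$

This set contains $\alpha$ and $\beta$. It is compact, because $h$ is upper semi-continuous and bounded above and each $f(\cdot,y)$ is lower semi-continuous. For $x\in\overline{[a,b]}$ we have $h(x)\ge\min\{h(a),h(b)\}$ and

$$f((x,h(x)),\cdot)=\psi(x,\cdot)\le\max\{\psi(a,\cdot),\psi(b,\cdot)\}\le\max\{f(\alpha,\cdot),f(\beta,\cdot)\}.$$

Thus $[\alpha,\beta]$ projects onto $\overline{[a,b]}$, and the fibers of the projection are real intervals. Being compact, $[\alpha,\beta]$ is therefore connected.

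So $\widetilde X$ is a C-interval space on which each $f(\cdot,y)$ is quasi-convex and the continuous function $(x,r)\mapsto r$ is quasi-concave. By (ii), $f$ is finitely connected on the fibers of this function. Theorem 2.4 gives (2.1) for $f$. Since $f((x,r),y)\ge\psi(x,y)$, with equality at $r=h(x)$, each side of (2.1) is the same for $f$ as for $\psi$. ∎

**THEOREM 3.2.** *Condition* (iv) *cannot be omitted. There are a compact metric strong interval space $X$ and continuous functions $h,\varphi$ such that $\varphi$ vanishes on the diagonal,* (i)–(iii) *of Theorem 3.1 hold, and for every $\xi\in X$ some $\eta\in X$ satisfies*

$$\varphi(\xi,\eta)=h(\xi)-h(\eta)+1.$$

*Proof. Step 1. Functions on a graph.* Let $\Gamma$ be the complete graph on $1,2,3,4$, with edges of length $10$. For $0\le t\le5$, let $(i,j,t)$ be the point of the edge $ij$ at distance $t$ from $i$. These points form the *half-edge* $(i,j)$. Call the edges $12,23,34$ *rising* and the edges $13,14,24$ *falling*. Put $h(i,j,t)=t$ on rising edges and $h(i,j,t)=-t$ on falling edges.

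For each $x\in\Gamma$ fix a nearest vertex $n(x)$. Let $[x,x']$ be the union of the segment from $x$ to $n(x)$, the segment from $x'$ to $n(x')$, and the edge $n(x)n(x')$ if these vertices differ. This makes $\Gamma$ a strong interval space.

A *profile* is a continuous function $u:\Gamma\to[0,1]$ that is nondecreasing in $t$ on every half-edge. For a profile $u$, put

$$\hat u(x)=\min\bigl\{u(x),\max\{u(i),u(j)\}\bigr\}\qquad\text{for $x$ on the edge }ij.$$

Then $\hat u$ is a profile that agrees with $u$ at the vertices and attains its maximum over each edge at an endpoint. Hence $\hat u$ is quasi-convex.

We use profiles of the form

$$e(i,j,t)=\min\bigl\{1,\max\{\lambda_i,\ t-d_{ij}\}\bigr\}.$$

Here $d_{ij}=0$ on falling half-edges and $d_{ij}=4$ on rising half-edges, apart from the exceptions listed below, where $0\le\mu\le1$.

| Profile | $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ | Exception |
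|---|---|---|
| $e_2$ | $(1,0,1,1)$ | none |
| $e_3$ | $(1,1,0,1)$ | none |
| $p_\mu$ | $(0,1,1,\mu)$ | $d_{12}=2\mu$ |
| $q_\mu$ | $(\mu,1,1,0)$ | $d_{43}=2\mu$ |

These functions equal $\lambda_i$ at the vertex $i$ and $1$ at all midpoints, so they are continuous. Let $E$ be the set of all of them, and write $e_1=p_1$, $e_4=q_1$. The construction is symmetric under $i\mapsto5-i$. With $\wedge$ denoting the pointwise minimum, put

$$U=\{(1-\tau)e+\tau(e\wedge e'):e,e'\in E,\ 0\le\tau\le1\}.$$

This is a set of profiles, compact in the uniform norm, and each of its members vanishes at some vertex. The map $(x,u)\mapsto\hat u(x)$ is continuous.

*Step 2. For all $A\in\mathscr F(\Gamma)$ and $r\in\mathbb R$, the set*

$$S=\{u\in U:\hat u(a)+h(a)>r\text{ for all }a\in A\}$$

*is empty or path-connected.*

Write $c(x)=r-h(x)$. If $c(a)\ge1$ for some $a\in A$, then $S$ is empty. Otherwise $S=\{u\in U:N(u)\cap A=\varnothing\}$, where

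$$\Gamma_r=\{x:0\le c(x)<1\},\qquad N(u)=\{x\in\Gamma_r:\hat u(x)\le c(x)\}.$$

If $u\in S$ and $u\le w\in U$, then $w\in S$. Hence each point of $S$ is joined in $S$ to a member of $E$, and $e,e'\in E$ are joined in $S$ whenever $e\wedge e'\in S$. It remains to join the members of $E\cap S$ to one another.

Call $e,e'\in E$ *linked* if $N(e\wedge e')=N(e)\cup N(e')$. Linked members of $S$ are joined in $S$. Suppose that $e,e'$ are not linked, take $x=(i,j,t)\in N(e\wedge e')\setminus(N(e)\cup N(e'))$, and put $c=c(x)$. Both $e(x)$ and $e'(x)$ exceed $c$. So $e\wedge e'\le c$ at both $i$ and $j$, whereas neither $e$ nor $e'$ has this property. After exchanging $e$ and $e'$ if necessary,

$$e(i)\le c<e(x),\qquad e'(j)\le c.$$

In particular $t-d_{ij}(e)>c$. If $r\ge0$, this is impossible on a falling edge, where $c=r+t$. On a rising edge it gives $d_{ij}(e)<t\le r$. Thus, for $r\ge0$, an unlinked pair can be ordered so that

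$$e(i)<1,\quad e'(j)<1,\quad d_{ij}(e)<r\qquad\text{for some rising half-edge }(i,j).\tag{3.1}$$

*Case $r<0$.* Every $x=(i,j,t)\in\Gamma_r$ lies on a falling edge, and $c(x)<\min\{1,t\}\le u(x)$ for all $u\in U$. So $x\in N(u)$ if and only if $u(i),u(j)\le c(x)$. It follows that $N(e_k\wedge e_{k+1})=\varnothing$ for $k=1,2,3$. Hence $e_1,\dots,e_4$ belong to $S$ and are joined there. Moreover, $N(p_\mu\wedge e_1)=N(p_\mu)$ and $N(q_\mu\wedge e_4)=N(q_\mu)$. So every other member of $E\cap S$ is joined to $e_1$ or $e_4$.

*Case $r\ge4$.* On $\Gamma_r$ we have $h>3$, and hence $\hat e_1=\hat e_4=1$. Thus $e_1,e_4\in S$. By (3.1), $e_1$ is linked to every member of $E$ other than $e_2$, and $e_4$ is linked to $e_2$. This joins all of $E\cap S$.

*Case $0\le r<4$.* By (3.1), the only possible unlinked pairs are $(p_\mu,e_2)$ and $(q_\mu,e_3)$ with $2\mu<r$. By symmetry we consider only the first. Put $\nu=\min\{1,r/2-\mu\}$. We claim that

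$$N(q_\nu)\subset N(p_\mu).\tag{3.2}$$

Let $x=(i,j,t)\in N(q_\nu)$ and $c=c(x)$. Since $\hat q_\nu=1$ on the half-edges starting at $2$ and $3$, we have $i\in\{1,4\}$. Note also that $\hat q_\nu=q_\nu$ on the edges $12$ and $34$.

- On a falling half-edge, $c=r+t\ge\max\{\mu,t\}\ge p_\mu(x)$.
- On $(1,2)$, we have $\nu\le c=r-t<1$. Hence $\nu=r/2-\mu$ and $t\le r/2+\mu$. So $t-2\mu\le c$, which gives $p_\mu(x)\le c$.
- On $(4,3)$, we have $t-2\nu\le r-t$. Hence $t\le r/2+\nu\le r-\mu<4$, which gives $p_\mu(x)=\mu\le c$.

This proves (3.2). If $p_\mu,e_2\in S$, then $q_\nu\in S$, and $q_\nu$ is linked to both. Step 2 is complete. Taking $r=-6$ shows that $U$ itself is path-connected.

*Step 3. The example.* Let $X=\Gamma\times U$. For $\xi=(x,w)$ and $\eta=(x',u)$, put

$$[\xi,\eta]=[x,x']\times U,\qquad h(\xi)=h(x),\qquad\varphi(\xi,\eta)=\hat u(x)-\hat u(x')+h(x)-h(x').$$

Then $X$ is a compact metric strong interval space, $h$ and $\varphi$ are continuous, and $\varphi(\xi,\xi)=0$. Condition (iii) holds because $\hat u$ is quasi-convex.

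The set in (ii) has the form

$$M=\Bigl\{(x',u):\hat u(x')<\min_{a\in A}\bigl(\hat u(a)+h(a)\bigr)-r\Bigr\},\qquad A\in\mathscr F(\Gamma).$$

Since $\min\hat u=0$, its projection to $U$ is the connected set $S$ of Step 2. Since $M$ is open, this projection is an open map. Its fibers are W-convex subsets of $\Gamma$, hence connected. Therefore $M$ is connected.

Finally, given $\xi=(x,w)$, choose a vertex $k\ne n(x)$ and put $\eta=(k,e_k)$. Then $\hat e_k(x)=1$ and $\hat e_k(k)=0$, which gives the required equality. ∎

*Remark.* Theorem 3.2 disproves Corollary 3.2 of [1]. The proof given there needs connected intersections of the sets $\{y:g(x,y)>r+h(x)\}$, whose levels vary with $x$, whereas (ii) supplies only equal levels. Theorems 2.1, 3.1 and 4.1 of [1] do not depend on that corollary. We do not know whether (iv) can be omitted when $X$ is a convex set with its usual segments.

*Remark.* By Step 2, the continuous function $f(x,u)=\hat u(x)$ on $\Gamma\times U$ is finitely connected on every fiber of $h$, and the two sides of (2.1) are $0$ and $1$. Hence Theorem 2.4 fails for general continuous $h$, and Corollary 2.2 fails for $\delta=0$.

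## 4. APPLICATIONS TO COINCIDENCE POINT PROBLEMS

**THEOREM 4.1.** *Let $X$ be a compact interval space. Let $\mathscr W$ be either a closed chain covering $X$, or the family of fibers of a continuous quasi-convex or quasi-concave real function on $X$. Let $S:X\to Y$ be continuous, and let $\Phi:X\to2^Y$ have closed values, each of which meets $S(X)$. Assume that*

(i) *$\bigcap_{x\in A}S^{-1}(\Phi(x))$ is connected whenever $A\in\mathscr F(W)$ and $W\in\mathscr W$;*

(ii) *$\{x:S(y)\notin\Phi(x)\}$ is closed and W-convex for every $y\in X$.*

*Then some $x^*\in X$ satisfies $S(x^*)\in\Phi(x)$ for all $x\in X$. In particular, $S(x^*)\in\Phi(x^*)$.*

*Proof.* For $x,y\in X$, put $f(x,y)=1$ if $S(y)\in\Phi(x)$, and $f(x,y)=0$ otherwise. With $Z=[0,1]$, this function satisfies the hypotheses of Theorem 2.1 or Theorem 2.4, and $\inf_x\sup_yf=1$. Hence $\sup_y\inf_xf=1$. Since $f$ takes only the values $0$ and $1$, the supremum is attained at some $x^*$. ∎

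*Remark.* The choice $\mathscr W=\{X\}$ gives Theorem 4.1 of [1]. Taking $S$ to be the identity gives the corresponding extension of the fixed point result [1, Corollary 4.2].
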